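# A Short Correctness Proof for Learning Minimal Chordal I-maps

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Huete gave an algorithm that uses independence tests to build a minimal chordal I-map of any dependency model isomorphic to an undirected graph. We give a short, self-contained proof of its correctness, based on an invariant: every cycle of the current graph either spans a complete set or has a chord already marked as permanent. We also give a short proof that their basic algorithm recovers decomposable models exactly.

## 1 INTRODUCTION

Propagation of probabilities in a graphical model usually takes place on a chordal graph (Lauritzen and Spiegelhalter 1988, Pearl 1988), so it is natural to learn such a graph directly. De Campos and Huete (1997a) do this by deleting edges from a complete graph, with conditioning sets of increasing size. Their basic algorithm recovers any decomposable model (their Theorem 3). Their main result (their Theorem 4) is that, with one more instruction, it finds a minimal chordal I-map of any model isomorphic to an undirected graph.

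The published proof of the main result follows paths through the separators found at earlier steps, and then applies two axiomatic characterizations of chordality (de Campos 1996). It defers two facts to a technical report (de Campos and Huete 1997b): that the separators found are minimal, and that an edge fixed for lack of candidate separators is a true edge. It checks minimality against the deletion of one edge, which suffices by a result of Rose, Tarjan and Lueker (1976). We have not seen the report, and we know of no later proof.

The closest related work concerns minimal triangulations, whose connection with separators goes back to Ohtsuki, Cheung and Fujisawa (1976). Parra and Scheffler (1997) showed that they are the graphs obtained by completing a maximal family of pairwise non-crossing minimal separators. To use that theorem here, one would still have to relate the algorithm's restricted search to such a family. Auvray and Wehenkel (2008) obtain minimal chordal I-maps with a different, score-based algorithm.

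Our aim is to prove the main result in full, including the two deferred facts, without using any of these theorems. Our contribution is an invariant on cycles which shows both that the graph stays chordal and that the search misses nothing. The argument then concerns only the current graph, and never compares a new separator with an earlier one.

Section 2 fixes the notation and proves one classical lemma. Section 3 describes the basic algorithm and treats decomposable models. Section 4 proves the main result, independently of the proofs in Section 3. Section 5 closes with some remarks.

## 2 PRELIMINARIES

### 2.1 MODELS AND SEPARATORS

All graphs are undirected and have the same finite node set $U$. Inclusion between graphs means inclusion of their edge sets. We write $\mathrm{Adj}_G(x)$ for the set of neighbors of $x$ in $G$.

Throughout, $M=(U,I)$ is a dependency model *isomorphic* to a graph $G_0$. This means that, for disjoint sets $X,Y,Z$, the statement $I(X,Y|Z)$ holds exactly when every path of $G_0$ from $X$ to $Y$ meets $Z$.

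A graph $F$ is an *I-map* of $M$ if each separation in $F$ is an independence in $M$. This is equivalent to $G_0\subseteq F$. Indeed, adding edges creates no separations, while if $F$ lacks an edge $u$–$v$ of $G_0$, then $U\setminus\{u,v\}$ separates $u$ from $v$ in $F$ but not in $G_0$.

**From now on, separation always refers to $G_0$.** Thus $N\subseteq U\setminus\{x,y\}$ is a *separator* of $x$ and $y$ if they lie in different components of $G_0-N$, that is, if $I(x,y|N)$. A separator of an edge is a separator of its ends.

A separator $N$ of $x$ and $y$ is *minimal* if no proper subset separates them. In that case each node of $N$ has a $G_0$-neighbor in the component of $x$ and another in the component of $y$, since otherwise it could be dropped from $N$.

### 2.2 CHORDAL GRAPHS

A set of nodes is *complete* in a graph if its nodes are pairwise adjacent. A *chord* of a cycle is an edge between two non-consecutive nodes of the cycle. A graph is *chordal* if it has no chordless cycle of length at least four, and $M$ is *decomposable* if $G_0$ is chordal.

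The following argument is due to Dirac (1961).

**Lemma 1** *Let $N$ be a minimal separator of $x$ and $y$, and let $X$ and $Y$ be their components in $G_0-N$. If $F\supseteq G_0$ is chordal and has no edge between $X$ and $Y$, then $N$ is complete in $F$.*

**Proof.** Suppose that $u,v\in N$ are not adjacent in $F$. Both have neighbors in each of the connected sets $X$ and $Y$. Take in $F$ a shortest path from $u$ to $v$ with interior in $X$, and a shortest one with interior in $Y$. Together they form a chordless cycle of length at least four, a contradiction. □

In particular, if $G_0$ is chordal, then every minimal separator is complete in $G_0$.

## 3 RECOVERING DECOMPOSABLE MODELS

Figure 1 restates the basic algorithm of de Campos and Huete. Our line 6 merges their two rules for fixing the edge under examination (their lines 23–27). The order of the edges and of the tests is arbitrary. Unless another graph is named, *complete* refers to the current graph $G$.

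```
1  Let G be the complete graph on U, with no edge permanent.
2  Remove each edge x-y such that I(x,y|N) for some N with |N| ≤ 1.
3  For n = 2, 3, ..., until all edges are permanent:     (stage n)
4    For each edge x-y still present and non-permanent in its turn:
5      Let S be the smaller of Adj_G(x)\{y} and Adj_G(y)\{x}.
6      If S has no complete subset of size n, mark x-y permanent.
7      Else test the complete sets N ⊆ S of size n, and
       for the first one with I(x,y|N), if there is one:
8        remove x-y;
9        mark every edge inside N permanent.
```

Figure 1: The Basic Algorithm

No edge of $G_0$ is ever removed, since such an edge has no separator. The algorithm stops, because line 6 marks all remaining edges once $n>|U|-2$.

For decomposable models, we use the familiar device of choosing a separator as close to $x$ as possible.

**Proposition 1** *Let $G_0$ be chordal, let $x,y$ be non-adjacent in $G_0$, and let $m$ be the least size of a separator of $x$ and $y$. They have a separator $Z$ of size $m$ such that no set of size at most $m$ separates $x$ from a node of $Z$.*

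**Proof.** Choose a separator $Z$ of size $m$ for which the component $X$ of $x$ in $G_0-Z$ is smallest. By Lemma 1, $Z$ is complete in $G_0$. Suppose that $W$ is a minimal separator of $x$ and some $z\in Z$, with $|W|\le m$, and let $X'$ be the component of $x$ in $G_0-W$.

The set $X'$ contains neither $z$ nor a neighbor of $z$. It therefore avoids $Z$, so $X'\subseteq X$. The inclusion is proper, because $z$ has a neighbor in $X$. Each node of $W$ has a neighbor in $X'$, so $W\subseteq X\cup Z$. Hence $y\notin X'\cup W$, and $W$ separates $x$ from $y$. This contradicts the choice of $Z$. □

**Theorem 1 (de Campos and Huete, 1997a, Theorem 3)** *For a decomposable model $M$, the algorithm in Figure 1 returns $G_0$.*

**Proof.** We show by induction that, when stage $n$ begins, all permanent edges belong to $G_0$ and no edge of $G$ has a separator of size less than $n$. Line 2 gives this for $n=2$.

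A separator accepted in stage $n$ is then minimal, so line 9 marks only edges of $G_0$, by Lemma 1. Now let an edge $x$–$y$ outside $G_0$ be examined, and let $m\ge n$ be the least size of its separators. By symmetry, assume that $S=\mathrm{Adj}_G(x)\setminus\{y\}$. All removals so far used sets of size at most $m$, so the separator $Z$ of Proposition 1 lies in $S$. It is complete, so line 6 does not apply, and the edge is removed if $m=n$. This completes the induction.

At the end all edges are permanent, and so $G=G_0$. □

## 4 LEARNING MINIMAL CHORDAL I-MAPS

Now let $G_0$ be arbitrary. The modified algorithm of de Campos and Huete inserts the instruction in Figure 2 between lines 8 and 9. It stops for the same reason as before.

```
8a       remove every non-permanent edge u-v with u,v ∉ N and I(u,v|N);
```

Figure 2: The Additional Instruction

**Definition 1** *A graph $G\supseteq G_0$, with some edges marked as permanent, is* sound *if:*

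*(A) every cycle of $G$ whose node set is not complete has a permanent chord;*

*(B) every permanent edge belongs to every chordal graph $F$ with $G_0\subseteq F\subseteq G$.*

Property (A) implies that $G$ is chordal. Once all edges are permanent, (B) says that $G$ is minimal. So it suffices to show that the algorithm preserves soundness.

To *split* $G$ at a complete set $N$ means to delete all edges, permanent or not, whose ends are separated by $N$, and to mark the edges inside $N$ as permanent.

**Proposition 2** *Let $G$ be sound and let $N$ be complete. Then $N$ separates the ends of no permanent edge. If $|N|\le1$, or if $N$ is a minimal separator of two nodes, then splitting at $N$ gives a sound graph.*

**Proof.** Let $G'$ be the result of the split. Then $G_0\subseteq G'\subseteq G$, and no edge of $G'$ joins different components of $G_0-N$. Consider a cycle of $G'$ whose node set is not complete in $G'$.

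- If it contains two nodes separated by $N$, then each of the two arcs between them has an interior node in $N$. The edge joining these two nodes of $N$ is a permanent chord.
- Otherwise, the split deleted no edge among the nodes of the cycle. By (A), the cycle had a permanent chord in $G$, and it still has it.

So $G'$ satisfies (A), and is chordal. Applying (B) for $G$ with $F=G'$, we see that no permanent edge was deleted. This is the first assertion.

Property (B) persists for the old permanent edges, because $G'\subseteq G$. If $|N|\le1$, there are no new ones. If $N$ is a minimal separator, Lemma 1 shows that $N$ is complete in every chordal $F$ with $G_0\subseteq F\subseteq G'$, which is (B) for the new ones. □

Property (A) also tells us where to look for separators.

**Proposition 3** *Let $G$ be sound, and let $x$–$y$ be a non-permanent edge of $G$ outside $G_0$. Then $K=\mathrm{Adj}_G(x)\cap\mathrm{Adj}_G(y)$ is a complete separator of $x$ and $y$, and it contains every complete minimal separator of $x$ and $y$.*

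**Proof.** If $u,v\in K$ were not adjacent, the only chord of the cycle $x\,u\,y\,v$ would be the non-permanent edge $x$–$y$, contrary to (A). So $K$ is complete.

Let $P\subseteq G$ consist of $G_0$ and the permanent edges. Given any path of $G_0$ from $x$ to $y$, let $Q$ be a shortest path of $P$ from $x$ to $y$ that uses only nodes of the given path. As $x$–$y$ is not in $P$, it closes $Q$ into a cycle of $G$. This cycle has no permanent chord, since such a chord would shorten $Q$. By (A), its node set is complete, so the nonempty interior of $Q$ lies in $K$. Hence the given path meets $K$, and $K$ is a separator.

Let $N$ be a complete minimal separator of $x$ and $y$. By Proposition 2, no edge of $P$ joins different components of $G_0-N$, so $Q$ has an interior node in $N$. Hence the given path meets $N\cap K$. Thus $N\cap K$ is a separator, and minimality gives $N\subseteq K$. □

**Theorem 2 (de Campos and Huete, 1997a, Theorem 4)** *For every model $M$ isomorphic to an undirected graph, the modified algorithm returns a chordal I-map $G$ of $M$, and no proper chordal subgraph of $G$ is an I-map of $M$.*

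**Proof.** We show by induction that, when stage $n$ begins, $G$ is sound and

$$\text{no non-permanent edge has a complete separator of size less than } n. \tag{$C_n$}$$

The initial complete graph is sound. Line 2 has the same effect as splitting at the empty set and at each singleton. So it preserves soundness, by Proposition 2, and it gives $(C_2)$.

Edges are never added or unmarked, and so no set ever becomes complete. Hence $(C_n)$ holds throughout stage $n$. Let $x$–$y$ be the edge under examination. If it belongs to $G_0$, the algorithm can at most mark it, and this preserves soundness.

Otherwise, the set $K\subseteq S$ of Proposition 3 is a complete separator. By $(C_n)$ we have $|K|\ge n$, so line 6 does not apply. Again by $(C_n)$, every complete separator of $x$ and $y$ of size $n$ is minimal, and hence lies in $K\subseteq S$. There are two cases.

- If such a separator exists, line 7 finds one, say $N$. By Proposition 2, lines 8, 8a and 9 perform exactly the split at $N$, and the result is sound.
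- If none exists, nothing changes, and $x$–$y$ will never have a complete separator of size at most $n$.

So the stage ends with $G$ sound and $(C_{n+1})$ true.

The final graph contains $G_0$, so it is an I-map, and it is chordal by (A). Any chordal I-map $F\subseteq G$ contains $G_0$, and so contains every permanent edge, by (B). All edges are now permanent, and hence $F=G$. □

## 5 CONCLUDING REMARKS

The whole proof of the main theorem consists of Lemma 1, Propositions 2 and 3, and one induction on the stages. It needs no independence axioms, no theory of crossing separators, and no reduction to single-edge deletions. As in the original work, the independence tests are assumed to be exact.

Several ingredients have earlier sources. De Campos and Huete describe their algorithm as a splitting process after proving their theorem, in order to derive a clique-based implementation, which we have not analyzed. The two cases in Proposition 2 adapt the classical proof that pasting chordal graphs along a complete set preserves chordality (Dirac 1961). The four-cycle in Proposition 3 is the configuration in the edge-deletion criterion of Rose, Tarjan and Lueker (1976), and common neighbors also serve as the conditioning set in Auvray and Wehenkel (2008). What we add is the strengthening of chordality to (A), which the pasting argument preserves at no extra cost and from which Proposition 3 follows.

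The proof also gives two further facts about the modified algorithm. The current graph is a chordal I-map after every split, so the algorithm may be interrupted and still return one. Moreover, Theorem 2 remains true if line 5 chooses any set $S\subseteq U\setminus\{x,y\}$ that contains the common neighbors of $x$ and $y$.
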